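# The Separation Threshold for Explainable Clustering of Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The *price of explainability* measures how much clustering cost is lost when the clusters must be the leaves of an axis-aligned decision tree. For $K$-medians on mixtures with subexponential tails, Fleissner, Zarvandi and Ghoshdastidar bound this price in terms of a separation parameter, the explainability-to-noise ratio $q$. Their guarantee becomes constant when $q$ is of order $K\log K$. In this paper, we determine how far this requirement can be lowered. The worst-case price is bounded if and only if $q=\Omega(q^*)$, where
$$q^*=\frac{K\,\log\log\log K}{\log\log K}.$$
First, we construct trees of price $O(\log(2+q^*/q))$ whenever $q\ge K/(\log K)^{\gamma}$, for an absolute constant $\gamma>0$. In particular, sublinear separation suffices for a constant price. Second, for every $q\ge1$ we construct spherical Gaussian mixtures on which all trees with $K$ leaves have price $\Omega(\log(2+q^*/q))$.

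## 1 Introduction

A clustering is easy to interpret when a few tests on single features decide the cluster of each point. Moshkovitz et al. (2020) formalized this with decision trees that have $K$ leaves and cuts of the form $x_i\le\theta$. For $K$-medians, the best such tree can cost $\Theta(\log K)$ times as much as an unconstrained clustering, and no more (Makarychev and Shan, 2023; Gupta et al., 2023). Gamlath et al. (2021) asked which clusterability assumptions remove this loss.

Fleissner et al. (2026) give one such assumption. They consider mixtures with light tails in which any two means are at least $q$ noise units apart along some axis. If all mixing weights are at most $\alpha/K$, their algorithm MMDT has price at most
$$1+\frac{c_1\alpha q}{\exp\big(\frac{c_2q}{2(K-1)}\big)-1},\tag{1}$$
where $c_1,c_2$ are tail constants. For constant $\alpha$, this is of order $K$ when $q=O(K)$, and it becomes constant at $q=\Theta(K\log K)$. Their lower bound concerns how fast the price approaches $1$, and never exceeds $1+1/96$. These results leave open how much separation a constant price requires.

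**Contributions.** We answer this question up to a constant factor: the threshold is $q^*=K\log\log\log K/\log\log K$. We also show that below the threshold the price grows as $\Theta(\log(2+q^*/q))$, at least down to $q=K/(\log K)^\gamma$. The upper bound allows arbitrary mixing weights and dependent coordinates. The lower bound holds for equal weights and Gaussian or Laplace noise, and it covers trees that put several means in one leaf.

One might expect the threshold to be $K$, because at $q=o(K)$ the projected means need not leave a gap of even one noise unit on any axis. Our upper bound shows that a tree can create the gaps it needs at constant cost.

**Related Work.** Random coordinate cuts were analyzed by Gamlath et al. (2021), Makarychev and Shan (2021, 2023), Esfandiari et al. (2022) and Gupta et al. (2023). To our knowledge, the best previous upper bound in our setting is the minimum of (1) and their $O(\log K)$, and no unbounded lower bound was known for $q$ close to $K$.

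We borrow several tools from this literature besides random cuts. Esfandiari et al. (2022) charge a cut to its smaller side. Makarychev and Shan (2022) let two children share the centers near a cut. Our Claim 2 is a region-growing argument, a technique that Charikar and Hu (2022) apply to explainable $K$-means. Counting the centers damaged at each level of a tree on a random instance follows Moshkovitz et al. (2020) and Makarychev and Shan (2021). The new ingredients are the paired cuts of the upper bound, and the block and finite-plane structure of the lower bound.

## 2 Problem Setup and Definitions

We use the model of Fleissner et al. (2026, Sections 2–4). Logarithms without a base are natural.

### 2.1 Data Model

Let $\nu=\sum_{k=1}^Kp^{(k)}\nu^{(k)}$ be a mixture on $\mathbb R^d$. Each component $\nu^{(k)}$ is symmetric about its mean $\mu^{(k)}$. Along axis $i$, all components have the same mean absolute deviation $\sigma_i>0$.

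**Assumption 1 (Subexponential tails).** There are constants $c_1,c_2>0$ such that for all $k$, $i$ and $z>0$,
$$\Pr_{x\sim\nu^{(k)}}\big(|x_i-\mu_i^{(k)}|>z\big)\le c_1e^{-c_2z/\sigma_i}.$$

### 2.2 Price of Explainability

A *tree* is a binary decision tree whose cuts $(i,\theta)$ send $x$ left if $x_i\le\theta$ and right otherwise. It is *proper* if each leaf contains exactly one mean.

**Definition 2 (Price and explainability-to-noise ratio).** Let $\mu(x)$ be the mean of the component that generated $x$. Let $\tilde\mu(x)$ be the coordinate-wise median of $\nu$ restricted to the leaf of $x$ in $T$. Then
$$\mathrm{Price}(T,\nu)=\frac{\mathbb E\|x-\tilde\mu(x)\|_1}{\mathbb E\|x-\mu(x)\|_1},\qquad \mathrm{ENR}(\nu)=\min_{k\ne l}\max_{i}\frac{|\mu_i^{(k)}-\mu_i^{(l)}|}{\sigma_i}.$$

### 2.3 Problem Statement

For fixed $c_1,c_2$, we study
$$\mathcal P(K,q)=\sup_{\nu:\ \mathrm{ENR}(\nu)\ge q}\ \inf_{T\text{ proper}}\mathrm{Price}(T,\nu).$$
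The supremum is over all $K$-component mixtures as above, in any dimension. This is the best guarantee in terms of $K$ and $q$ that any algorithm returning proper trees can have.

## 3 Proposed Construction

This section is an informal overview. The precise construction is in Appendix A.

Call a mean *exposed* to a cut if it lies within about one noise unit of it. A typical cut can expose $K/q$ means and add a constant to the price. Gaps appear on their own only after about $\log(K/q)$ rounds of halving.

To do better, we plan the next round of cuts in advance. Let $F$ consist of the $n_0$ means most exposed to that round. We draw pairs of random cuts, conditioned to split $F$ in the same way. A pair *catches* a point if the point is left of one cut and right of the other. No mean of $F$ is ever caught, so the planned cuts are much cheaper in the regions that are caught.

Some means may be hard to catch. The cuts fall into only $2^{n_0}$ classes according to how they split $F$, and a mean that is rarely caught is nearly determined by its majority side in each class. If $2^{2^{n_0}}\ll K$, almost every such mean therefore has many close neighbors. Its misclassified samples can be steered to one of them at little cost. This allows $n_0\approx\log\log K$.

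Finally, the number of means can be halved while exposing $O\big(\frac Kq\log\frac Kq\big)$ of them. Equating this with $\log\log K$ gives $q\approx q^*$.

**Algorithm 1 (Trees from paired cuts).**

1. Split at large gaps until the means in each cell span $O(K)$ noise units on every axis.
2. From the top down, draw a *skeleton* that fixes the approximate positions of the splitting cuts.
3. From the bottom up, draw a *protected* and a *spare* version of the exact cuts at each skeleton node. Each version includes pairs for the node's children.
4. Send a point to the protected version of a child if a pair catches it, and to the spare version otherwise.
5. Complete the tree with cheap cuts, steering misclassified samples to nearby means.

## 4 Theoretical Analysis

**Theorem 3 (Upper bound on price).** There are an absolute constant $\gamma>0$ and constants $C,K_0$ depending only on $c_1,c_2$ such that the following holds. If $K\ge K_0$, and $\nu$ satisfies Assumption 1 with $\mathrm{ENR}(\nu)\ge q\ge K/(\log K)^\gamma$, then some proper tree $T$ has
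$$\mathrm{Price}(T,\nu)\le C\log(2+q^*/q).$$

The proof is in Appendix A. The next result shows that no choice of tree does better.

**Theorem 4 (Lower bound on price).** There are absolute constants $c>0$ and $K_0$ such that the following holds. Let $\xi$ be a symmetric random variable with $\mathbb E|\xi|=1$ and $\eta=\Pr(\xi>1)>0$. For all $K\ge K_0$ and $q\ge1$, there is an equal-weight mixture $\nu$ of $K$ translates of a vector of independent copies of $\xi$, with $\mathrm{ENR}(\nu)\ge q$, such that every tree $T$ with at most $K$ leaves has
$$\mathrm{Price}(T,\nu)\ge c\,\eta\log(2+q^*/q).$$

The proof is in Appendix B. Together, the two theorems locate the threshold.

**Corollary 5 (Separation threshold).** Fix $c_1,c_2$ such that some $\xi$ as in Theorem 4 satisfies Assumption 1. For example, Laplace noise does so with $c_1=c_2=1$, and Gaussian noise with $c_1=3$, $c_2=1$. For large $K$ and all $q\ge K/(\log K)^\gamma$,
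$$\mathcal P(K,q)=\Theta\left(\log\Big(2+\frac{K\log\log\log K}{q\log\log K}\Big)\right).$$
For any sequence $q_K\ge1$, the price $\mathcal P(K,q_K)$ stays bounded as $K\to\infty$ if and only if $q_K=\Omega(q^*)$.

**Remark 6 (Comparison to earlier guarantees).** At $q=q^*$, bound (1) is of order $K$ and random cuts guarantee $O(\log K)$, while Theorem 3 gives $O(1)$. In the other direction, Theorem 4 shows that the worst-case order $\log K$ persists for spherical Gaussian mixtures with separation $K^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$.

## 5 Discussion and Conclusion

The separation $K\log K$ that (1) needs for a constant price can be lowered to $q^*$, and no further. This is an asymptotic statement about which trees exist. We have not optimized the constants or the running time, and we do not prove a matching upper bound for $K^{1-o(1)}\le q<K/(\log K)^\gamma$. It would be interesting to find a simple algorithm that attains the threshold, and to determine the corresponding threshold for $K$-means.

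# Supplementary Material

## A Proof of Theorem 3

Throughout, $K$ is large and $C$ denotes constants depending only on $c_1,c_2$. We identify an index $k$ with its mean. The distance from $k$ to a cut $c=(i,\theta)$ is $\delta_k(c)=|\theta-\mu_i^{(k)}|$.

### A.1 Normalization and Cheap Cuts

Multiply axis $i$ by $c_2/(2\sigma_i)$, and rename $\min\{c_2q/2,K\}$ as $q$. Any two means now differ by at least $q$ on some axis. A cut $c$ separates $x\sim\nu^{(k)}$ from its mean with probability at most $Ce^{-2\delta_k(c)}$. Put
$$w_i=\frac{\sigma_i}{\sum_j\sigma_j},\qquad \Delta(k,l)=\sum_iw_i\,|\mu_i^{(k)}-\mu_i^{(l)}|.$$
The *loss* of a proper tree is the expected $\Delta$-distance between the mean that generated $x$ and the mean in the leaf of $x$. By optimality of medians and the triangle inequality, the price is at most $1+(2/c_2)\cdot\text{loss}$.

**Claim 1.** Let $V$ be a set of means with total weight $p(V)$. Let $I$ be an interval of length $R$ on axis $i$ such that each $\theta\in I$ splits $V$ with a smaller side of size $j(\theta)\in[1,m]$. Then some $\theta\in I$ satisfies
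$$\sum_{k\in V}p^{(k)}e^{-2\delta_k(i,\theta)}\le 1024\,p(V)\,j(\theta)\,m/R^3.$$

*Proof.* Let $h_j=R/(16\sqrt{jm})$. The thresholds with $j(\theta)=j$ lie in at most two gaps between projected means. Hence the thresholds within $h_{j(\theta)}$ of a mean of $V$ have measure at most $\sum_{j\le m}4h_j\le R/2$. Since $\int e^{-|z|}dz=2$, one of the other thresholds has $\sum_{k\in V}p^{(k)}e^{-\delta_k}\le4p(V)/R$. At this threshold, every $k\in V$ has $e^{-\delta_k}\le h_{j(\theta)}^{-2}$. $\square$

Along the path of any mean, the numbers $j(\theta)$ sum to at most $K$, because the children not taken are disjoint. Thus, in any tree,
$$\sum_{\text{nodes}}p(V)\,j(\theta)\le K.\tag{2}$$

While the largest coordinate range $R$ of the means in a cell is at least $K$, apply Claim 1 to that range with $m=K$. A mistake at this cut costs at most $R$. By (2), these cuts contribute at most $C$ to the loss.

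It suffices to treat each resulting cell separately, with its weights renormalized. So assume that there are at most $K$ means, all in $(0,K)^d$. Set
$$L=\lceil\max\{K/q,\ \log\log K\}\rceil,\qquad s=\frac K{L^{60}},\qquad b=\frac K{L^3},\qquad r=\frac q{8\lceil61\log_2L\rceil},$$
$$n_0=\lfloor\tfrac12\log_2\log_2K\rfloor,\qquad B=3\log L,\qquad B'=2\log K,\qquad M=\frac K{rn_0}.$$
The exponents in all factors $L^{O(1)}$ below are absolute. We choose $\gamma$ so small that these factors are at most $\sqrt{\log K}$.

We will obtain loss at most $C\log(2+M)$, which proves the theorem. Indeed, if $K/q\le(\log\log K)^2$, then $M=O(q^*/q)$. Otherwise $\log(2+M)=O(\log(K/q))$ and $q^*/q\ge\sqrt{K/q}$.

If there are at most $s$ means, then repeated use of Claim 1 with $R=q$ and $m=s$ gives loss at most $CK^2s/q^3=o(1)$. So assume there are more. Define $\rho_k$ as $1$ plus the radius of the smallest closed $\Delta$-ball around $k$ that contains at least $\sqrt K$ means. Then $1\le\rho_k\le K+1$.

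### A.2 The Skeleton

A set $U$ of means is *narrow* if every axis $i$ has a closed interval $I_i$ of length $q/4$ with at most $s$ means of $U$ strictly on each side. Sets of size at most $s$ are narrow, and so are subsets of narrow sets.

A *window* is an interval $(ab,(a+1)b]$ on some axis, with $a\in\{0,\dots,L^3-1\}$. A *peeling* of $U$ is a sequence of steps. Each step chooses a window and one of its sides, and removes the remaining means that lie beyond the window on that side. The *content* of the step is the set of remaining means inside the window. Its *piece* consists of its content and the means it removes. The means that remain at the end form the last piece.

**Claim 2.** Every nonempty $U$ has a random peeling with the following properties. It has at most $K/s$ steps. Each piece is narrow or has size at most $|U|/2$. The contents have total size at most $4|U|b/r$. Each mean lies in at most $4b/r$ contents in expectation.

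*Proof.* Let $y'$ be any probability vector on $U$, and let $y$ be the average of $y'$ and the uniform vector. Suppose the remaining set is not narrow and has more than $|U|/2$ elements. Then on some axis, with median $z$, more than $s$ remaining means lie on one side of $[z-q/8,z+q/8]$. Say this is the right side.

Let $Y(\theta)$ be the $y$-weight of the remaining means to the right of $\theta$. Then $Y(z)\le1$ and $Y(z+q/8)>s/(2K)\ge L^{-61}$. By the definition of $r$, some interval $(\theta,\theta+r]\subset(z,z+q/8]$ has $Y(\theta)\le2Y(\theta+r)$. This interval contains at least $r/(2b)$ windows. Peel to the right of the one with least $y$-weight.

This step removes more than $s$ means, and its piece lies strictly to the right of the median. The weight of its content is at most $2b/r$ times the weight removed. Repeating, we get a peeling whose contents have total $y$-weight at most $2b/r$. Their total size is then at most $4|U|b/r$, and their total $y'$-weight is at most $4b/r$.

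Only finitely many peelings have the first three properties. Since $y'$ was arbitrary, the minimax theorem gives a distribution on them with the fourth. $\square$

Let $t_j=2^{j/100}/r$. Let $j_0$ be the largest integer with $t_{j_0}\le1/K$, and let $J=\lceil60\log_2L\rceil$. There are $O(\log L)$ levels $j_0\le j\le J$, and they satisfy
$$\sum_jt_j\le L^2/K,\qquad t_j\min\{1,2^{-j}\}\le1/r.\tag{3}$$

The *skeleton* is a random rooted tree whose nodes carry sets of means. The root has level $j_0$ and carries all means. A node is *final* if its set is narrow. A non-final node $U$ at level $j$ is expanded as follows, with $t=t_j$.

- If $j\ge0$, draw a peeling from Claim 2. If $j<0$, use the peeling with no steps.
- Independently, consider each window that contains at most $tb|U|$ means of $U$. If it lies on axis $i$, select it a Poisson number of times with mean $tbw_i$. The content of a selected window is the set of means of $U$ inside it.
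- For every choice of a piece and of a side of each selected window, create a child at level $j+1$. It carries the means of the piece that lie inside, or on the chosen side of, each selected window.

Non-final nodes at level $j$ have size at most $K\min\{1,2^{-j}\}$. Hence all nodes at level $J$ are final.

We use the following consequence of the Poisson covariance formula. For sums of nonnegative functions $\phi,\psi$ over a Poisson process,
$$\mathbb E\Big[\sum\phi\cdot\sum\psi\Big]\le\mathbb E\Big[\sum\phi\Big]\Big(\mathbb E\Big[\sum\psi\Big]+\sup\psi\Big).\tag{4}$$
Let $n_U(k)$ count the contents at $U$, of both kinds, that contain $k$. Let $N_U=\sum_kn_U(k)$. Since $1/r\le t_j$ for $j\ge0$, Claim 2 and (4) give, conditionally on $U$,
$$\mathbb E\,n_U(k)\le5tb,\qquad\mathbb EN_U\le5tb|U|,\qquad\mathbb E[n_U(k)N_U]\le C(tb)^2|U|.\tag{5}$$

A mean $k$ lies in at most $1+4tb$ pieces in expectation. Each selected window containing $k$ doubles the number of children containing $k$. So $k$ lies in at most $e^{5tb}$ children in expectation. By (3), the expected number of nodes containing $k$ at any one level is at most $2$.

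No child contains both $k$ and $l$ if a window strictly between them is selected. On each axis, the windows ineligible for selection have total length at most $1/t$. The expected number of children containing both means is therefore at most
$$(1+4tb)\exp\big(tb-t(\Delta(k,l)-2b-1/t)\big)\le Ce^{-t\Delta(k,l)}.$$
Fewer than $\sqrt K$ means $l$ have $\Delta(k,l)<\rho_k-1$. Summing over the parents and over $l$ gives, for $j>j_0$,
$$\mathbb E\sum_{\substack{U\ni k\text{ non-final}\\ \text{at level }j}}|U|\le CK\min\{1,2^{-j}\}\,e^{-t_j\rho_k/2}+C\sqrt K.\tag{6}$$

The expected total size of all nodes is $O(K\log L)$. A non-final node has more than $s$ means, and at most $L^{60}+L^2$ windows in expectation. By Markov's inequality, the following event $\mathcal G$ has probability $1-o(1)$: the total size of all nodes is at most $LK$, and the skeleton has $L^{O(1)}$ non-final nodes and windows. We continue the construction only on $\mathcal G$, and all later expectations are restricted to $\mathcal G$.

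For each final node $U$, fix intervals $I_i$ that witness its narrowness. Any two means differ by at least $q$ on some axis. So every $l\in U$, with at most one exception, is at distance at least $3q/8$ from some $I_i$. Fix such an axis for $l$, and let $O_l$ be the set of means of $U$ strictly on the same side of $I_i$ as $l$. Then $|O_l|\le s$.

Let $X$ consist of the means $k$ such that $p^{(k)}>L^5/K$, or such that $k$ lies in $O_l$ for more than $K/L^{53}$ indices $l$ of some final node. By counting,
$$|X|\le K/L^5+LK\cdot sL^{53}/K\le2K/L^5.$$
Call a cut *allowed* if its distance to every mean of $X$ exceeds $B$. On each axis, the other thresholds have measure at most $2B|X|\le b/12\le1/t_J$.

### A.3 The Two Versions

Let $\kappa_k(c)=e^{-\delta_k(c)}\mathbf 1\{\delta_k(c)\le B'\}$. Let $\omega$ be the measure on cuts that equals $w_i$ times Lebesgue measure on $\{i\}\times[0,K]$. Then $\int\kappa_k\,d\omega\le2$, and the cuts separating $k$ from $l$ have measure $\Delta(k,l)$.

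We process the non-final nodes from the bottom up. Given the protected versions of its children, a node $U$ at level $j$ receives two independent *versions*, called *protected* and *spare*. Each is drawn as follows, with $t=t_j$.

**Window cuts.** For each window of $U$, with content $W$, draw a uniform cut among the allowed cuts in its middle third that satisfy $\sum_{k\in W}\kappa_k\le24|W|/b$. By Markov's inequality, these thresholds have Lebesgue measure at least $b/6$.

The window cuts route each point to a child. The peeling cuts are applied in order until the point falls on the removed side, which selects that step's piece. If this never happens, the last piece is selected. The other cuts select the sides.

**Pairs.** For each non-final child $U'$, let $F(U')$ consist of the $n_0$ means of $U'$ with largest exposure in the protected version of $U'$. (Exposure is defined below.) Take the allowed cuts with $\sum_{k\in U}\kappa_k\le t|U|$, and divide them into classes according to which members of $F(U')$ they send left. Discard the classes of measure less than $2^{-n_0}/t$. The cuts outside the retained classes have measure at most $1/t+2/t+1/t=4/t$.

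Draw a Poisson process of intensity $t\omega$ on the retained classes. Give each of its cuts an independent partner, drawn from $\omega$ conditioned on the same class. A point routed to $U'$ is tested against all these pairs. It continues in the protected version of $U'$ if some pair catches it, and in the spare version otherwise. No mean of $F(U')$ is ever caught.

**Exposure.** The exposure $e_k$ of $k\in U$ in a version is the sum of $\kappa_k(c)$ over two sets of cuts: the window cuts whose content contains $k$, and the pair cuts of the child to which $k$ is routed. This includes every cut with $\kappa_k>0$ that $k$ meets in the version. Put $Z=\sum_{k\in U}e_k$.

All points start in the spare version of the root and stop at a final node. This defines a decision tree $T_0$, which has no cuts if the root is final. Since $B'<b/3$, it has the following property.

> **(P)** A point within $\ell_\infty$-distance $B'$ of $\mu^{(k)}$ visits only skeleton nodes that contain $k$.

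Condition on the skeleton and on the protected versions of the children. The window part of $e_k$ has mean at most $12n_U(k)/b$, and the window part of $Z$ is always at most $24N_U/b$. Given the window cuts, the pair parts have means at most $4t$ and $4t|U|$, and one pair adds at most $2t|U|$ to $Z$. By (4),
$$\mathbb Ee_k\le\frac{12n_U(k)}b+4t,\qquad\mathbb E[e_kZ]\le\Big(\frac{12n_U(k)}b+4t\Big)\Big(\frac{24N_U}b+6t|U|\Big).\tag{7}$$
By (5), these bounds average to at most $Ct$ and $Ct^2|U|$ over the windows of $U$.

**Claim 3.** Fix the retained classes for a child $U'$. For all but $K^{0.6}$ means $k$, the probability that no pair catches $k$ is at most $Ce^{-t\rho_k/2}$.

*Proof.* For a class $\Gamma$, let $u_\Gamma(k)$ be the $\omega$-fraction of its cuts that send $k$ left. Put
$$v(k)=\sum_\Gamma\omega(\Gamma)\min\{u_\Gamma(k),1-u_\Gamma(k)\}.$$
Since $2u(1-u)\ge\min\{u,1-u\}$, the number of pairs that catch $k$ is Poisson with mean at least $tv(k)$.

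Group the means by their majority side in every class. There are at most $2^{2^{n_0}}=K^{o(1)}$ groups. Two means of one group satisfy $\Delta(k,l)\le v(k)+v(l)+4/t$. In each group, declare exceptional the $\lceil\sqrt K\rceil$ means with smallest $v$, or the whole group if it is smaller. Every other mean has $\rho_k\le1+2v(k)+4/t$, and hence $e^{-tv(k)}\le Ce^{-t\rho_k/2}$. $\square$

Let $\Lambda_k=\sum\kappa_k(c)$ and $\lambda_k=\sum\kappa_k(c)^2$, where both sums run over the path of $k$ in $T_0$. Note that $\lambda_k\le\Lambda_k$.

**Claim 4.** We have $\mathbb E\Lambda_k\le CL^2/K$ for every $k$, and
$$\mathbb E\sum_{k\notin X}p^{(k)}\rho_k\lambda_k\le C\log(2+M).$$

*Proof.* Summed over both versions of all nodes at level $j$, the exposure of $k$ has expectation at most $Ct_j$. With (3), this proves the first statement.

Suppose $k$ passes through the protected version of $U$. Then $k\notin F(U)$, so $e_k\le Z/n_0$. This version adds at most $\min\{e_k,e_k^2\}\le\min\{e_k,e_kZ/n_0\}$ to $\lambda_k$. We sum this bound over all non-final $U\ni k$ at level $j$, whether or not $k$ visits them. By (7), (5), (6) and (3), the expectation of the sum is at most
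$$Ct_j\min\{1,Me^{-t_j\rho_k/2}\}+Ct_j^2\sqrt K.$$
After multiplying by $\rho_k$ and summing over $j$, the last term contributes $o(1)$.

Now suppose $k$ passes through the spare version of a non-root node $U$ at level $j$. Then, in at least one version of the parent, no pair for $U$ catches $k$. Given the skeleton and the protected versions of the children of $U$, this event is independent of the spare version of $U$. The first bound in (7) holds for every value of those protected versions. By Claim 3, the expected contribution to $\lambda_k$, given the skeleton, is therefore at most
$$\big(12n_U(k)/b+4t_j\big)\big(Ce^{-t_j\rho_k/4}+\varepsilon_U(k)\big).$$
Here $\varepsilon_U(k)$ is the conditional probability that $k$ is exceptional in Claim 3, so $\sum_k\varepsilon_U(k)\le K^{0.6}$.

On $\mathcal G$, the first factor is at most $L^{O(1)}/K$ and there are $L^{O(1)}$ nodes $U$. Also $p^{(k)}\rho_k\le2L^5$ for $k\notin X$. So the terms with $\varepsilon_U$ contribute $o(1)$ to the sum in the claim. The other terms add at most $Ct_je^{-t_j\rho_k/4}$ to $\mathbb E\lambda_k$ at level $j$. This bound also holds at the root, where $t_{j_0}\rho_k\le2$.

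The sequence $t_j$ is geometric, so for every $k$,
$$\sum_jt_j\rho_k\min\{1,(1+M)e^{-t_j\rho_k/4}\}\le C\log(2+M).\qquad\square$$

### A.4 Finding Nearby Means

It remains to make a mistake on component $k$ cost about $\rho_k$. Put $R=K/L^{15}$ and $n=L^6$. Independently of everything else, draw $L^{16}$ *test axes* from the distribution $w$.

Scan the balls that define the $\rho_k$ in order of increasing radius. Keep a ball if it shares no mean with a ball already kept. At most $\sqrt K$ balls are kept, and each $k$ has a kept center $z(k)$ with $\Delta(k,z(k))\le2\rho_k$.

The *type* of $k$ records $z(k)$, $\lfloor\log_2\rho_k\rfloor$, and $\lfloor\mu_i^{(k)}/R\rfloor$ for every test axis $i$. There are at most $K^{1/2+o(1)}$ types. Two means $k,l$ of the same type have $\Delta(k,l)\le6\rho_k$.

Call $k$ *at risk* if its path in $T_0$ contains a cut within distance $B$ of it. All drawn cuts are allowed, so such a mean is not in $X$.

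**Claim 5.** With probability $1-o(1)$, the following statements hold.

1. At most $n$ means are at risk.
2. Each mean $k$ at risk is within $B'$ of exactly one drawn cut $c_k$. Moreover, some mean outside $X$ of the same type is separated from $k$ by $c_k$ and by no other drawn cut. We fix one and call it the *host* of $k$.
3. If two means $k,l$ at risk differ by at most $6nR$ on every test axis, then $\Delta(k,l)\le7nR$.

*Proof.* The expected number of means at risk is at most $e^B\sum_k\mathbb E\Lambda_k\le CL^5$. This gives statement 1.

If $\Delta(k,l)>7nR$, then the axes on which $k$ and $l$ differ by more than $6nR$ have $w$-weight at least $L^{-15}$. The test axes miss all of them with probability at most $e^{-L}$. A union bound over $n^2$ pairs gives statement 3.

For statement 2, condition on the skeleton and the test axes. By Markov's inequality, with probability $1-o(1)$ at most $N=L^{O(1)}$ cuts are drawn in all versions together. Choose a probability vector $\pi$ with $\pi_i\ge w_i/2$ for all $i$, and with $\pi_i\ge L^{-O(1)}$ on every axis that carries a skeleton window. Let $\Pi$ be the law of a cut whose axis is drawn from $\pi$ and whose threshold is uniform in $[0,K]$.

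List the cuts in the order in which they are drawn, revealing each Poisson count before its cuts. Truncate the list to length $N$, or pad it with independent draws from $\Pi$. Given the past, a window cut has density at most $(6K/b)L^{O(1)}$ with respect to $\Pi$. A pair cut has density at most $2Kt_J2^{n_0}$, because small classes were discarded. The whole list thus has density at most
$$(L^{O(1)}\log K)^N=K^{o(1)}$$
with respect to $\Pi^N$. It suffices to bound the following two bad events by $K^{-1/2+o(1)}$ under $\Pi^N$.

The first is that some mean is within $B'$ of two cuts. Its probability is at most $KN^2(2B'/K)^2$.

For the second, take a cut $c=(i,\theta)$ of the list. Group the means outside $X$ by type and by their sides of the other $N-1$ cuts. There are at most $K^{1/2+o(1)}$ groups, and they do not depend on $c$. The bad event is that, for some $c$, the threshold $\theta$ is within $B$ of the smallest or largest $i$-th coordinate in some group. Its probability is at most $N\cdot K^{1/2+o(1)}\cdot4B/K$.

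Suppose neither event occurs, and $k\notin X$ is within $B$ of $c$. Then $\theta$ lies strictly between the two extremes of the group of $k$. One of these extremes is a host. $\square$

### A.5 Completing the Tree

By Markov's inequality, we can fix an outcome in $\mathcal G$ that satisfies Claim 5 and
$$\sum_kp^{(k)}\Lambda_k\le CL^2/K,\qquad\sum_{k\notin X}p^{(k)}\rho_k\lambda_k\le C\log(2+M).\tag{8}$$

Call a mean $k$ at risk a *guest* of the leaf of $T_0$ that contains its host. If $\mu^{(k)}$ is moved just across $c_k$, it reaches this leaf. By (P), the final skeleton node $U$ of a leaf therefore contains its guests as well as its own means.

Bypass every cut of $T_0$ that does not split the means reaching it, so that every leaf contains a mean. We now refine each leaf in four steps, in which guests are routed according to the positions of their means. Every new cut is chosen by Claim 1, in an interval of length $R$ and with $m=K/L^{45}$.

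**Step 1: Shrink the cell.** Suppose a cell has more than $m$ means. Its guests and their hosts are in $U\setminus X$, so at most $2nK/L^{53}<m-1$ of the sets $O_l$ contain one of them. Hence some $l$ in the cell has a set $O_l$ with no guest or host. On the axis $i$ chosen for $l$, cut on the side of $l$, at a distance between $q/8$ and $q/4$ from $I_i$. This splits off between $1$ and $s$ means, and no guest or host. Repeat until every cell has at most $m$ means.

**Step 2: Separate distant guests.** Suppose two guests of a cell differ by more than $6nR$ on a test axis. Then two consecutive guests on that axis are more than $6R$ apart. Cut in the middle interval of length $R$ between them. Each host is within $R$ of its guest on this axis, so guests stay with their hosts and both sides contain means. Repeat while possible. By Claim 5, any two guests of a cell are then within $\Delta$-distance $7nR$.

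**Step 3: Remove distant means.** In each cell with guests, take the guest with smallest $\rho_k$. Let $Q$ be the bounding box of its host and all guests of the cell. The $w$-weighted sum of the side lengths of $Q$ is at most $6\rho_k+7n^2R$. While some mean of the cell lies more than $2R$ outside $Q$ on some axis, cut it off at a distance between $R$ and $2R$ from $Q$. Afterwards, each guest $k$ is within $\Delta$-distance $6\rho_k+9n^2R$ of every mean in its cell.

**Step 4: Finish.** Split all cells down to single means. This is possible because any two means differ by at least $q\ge R$ on some axis.

The result is a proper tree $T$. Each cut in Steps 1–3 is farther than $B'$ from every guest of its cell.

Let $x\sim\nu^{(k)}$. Any mistake costs at most $K$. The probability that $|x_i-\mu_i^{(k)}|>B'$ on some axis used by $T$ is at most $CK^{-3}$, so this event contributes $o(1)$ to the loss. Outside this event, consider the first cut of $T$ that separates $x$ from $\mu^{(k)}$.

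- The cut comes from Steps 1–4. By Claim 1 and (2), these cuts contribute at most $K\cdot CKm/R^3=C$.
- The cut comes from $T_0$ and has $B<\delta_k\le B'$. Then $e^{-2\delta_k}\le e^{-B}\kappa_k$. By (8), these cuts contribute at most $CKe^{-B}\sum_kp^{(k)}\Lambda_k=o(1)$.
- The cut comes from $T_0$ and has $\delta_k\le B$. Then it is $c_k$, and this case has probability at most $C\lambda_k$. By Claim 5, $x$ follows the host of $k$ through the retained cuts of $T_0$. It then follows the guest $k$ through Steps 1–3. So the mistake costs at most $6\rho_k+9K/L^3$. By (8), this case contributes at most $C\log(2+M)$.

The total loss is at most $C\log(2+M)$. $\blacksquare$

## B Proof of Theorem 4

Let $h$ be the largest integer such that $b=4^{h+2}$ satisfies $b^{16}\le q^*/q$.

If $h<1$, then $q^*/q$ is bounded by an absolute constant. Take any $q$-separated means in dimension $2K$. A tree uses at most half of the axes, and each unused axis costs at least $\min_a\mathbb E|\xi-a|=1$. So the price is at least $1/2$.

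From now on let $h\ge1$. We show that the price is at least $2^{-16}\eta h$, which proves the theorem.

### B.1 Construction

Put $d_0=\lceil32\log K\rceil$. By Bertrand's postulate, there is a prime $P$ with
$$b^8\log d_0\le n:=P^4\le16\,b^8\log d_0.$$
Since $b^8\le\sqrt K$, we have $n\le K$ for large $K$. Set $G=\lfloor K/n\rfloor$ and $m=\lfloor\frac12\log_2P\rfloor$. Then $m\ge\frac18\log\log\log K$ and $G\ge K/(64b^8\log\log K)$, so
$$mG\ge\frac{q^*}{512\,b^8}\ge q.\tag{9}$$

Divide $n$ *rows* into $P^2$ *atoms* of $P^2$ rows each, and identify the atoms with the points $(u,v)$ of the plane $\mathbb F_P^2$. There is one *regular* mean for each row $\ell$ and each *block* $g\in\{1,\dots,G\}$. The remaining $K-nG$ means are placed very far from these and from each other, on every axis. The regular means have two kinds of coordinates.

**Main axes.** Draw independent uniform vectors $A_\ell,S_g\in\mathbb Z_b^{d_0}$ for all rows and blocks. The *digits* of the mean $(\ell,g)$ are the entries of $a=A_\ell+S_g\bmod b$, taken in $\{0,\dots,b-1\}$. Its $i$-th main coordinate is $a_iG+g$. Each of the $d_0$ main coordinates is repeated on $K^3$ axes.

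**Auxiliary axes.** For $\beta\in\mathbb F_P$ and $0\le j<m$, *shell $j$ of direction $\beta$* is the union of the $2^j$ parallel lines
$$u+\beta v=z,\qquad 2^j\le z<2^{j+1}.$$
There is one auxiliary axis for each ordered pair $(k,l)$ of distinct regular means. Its direction $\beta$ is the second coordinate of the atom of $k$. On this axis, a mean of block $g$ whose atom is in shell $j$ of direction $\beta$ has coordinate $(m-1-j)G+g$. A mean in no shell has coordinate $0$. There are two exceptions: $k$ is moved to $mG$, and $l$ is moved to $0$.

Every $\sigma_i$ equals $1$. The auxiliary axes and (9) give $\mathrm{ENR}(\nu)\ge q$, and the baseline cost equals the dimension $d$.

The *volume* of a set of digit vectors is its uniform measure. Let $I$ be a set of $h$ main coordinates. Call an atom *good for $I$* if every product of cyclic intervals in $\mathbb Z_b^I$ of volume $V\ge b^{-2}$ contains $(A_\ell)_I$ for at least $VP^2/2$ rows $\ell$ of the atom. Cyclic intervals are closed under shifts, so the same bound then holds for the digits in every block.

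**Claim 6.** The vectors can be chosen so that both of the following hold.

1. Any two regular means differ by at least $bG/8$ in at least $d_0/4$ main coordinates.
2. For every $I$, at most $P^2/32$ atoms are not good.

*Proof.* Two distinct means have independent uniform digits. In each coordinate their digits differ by at least $b/4$ with probability at least $1/2$, and then the coordinates differ by at least $bG/8$. By Hoeffding's inequality, statement 1 fails with probability at most $K^2e^{-d_0/8}\le K^{-2}$.

By the Chernoff bound and $P^2\ge b^4$, an atom fails to be good for $I$ with probability at most
$$b^{2h}e^{-P^2/(8b^2)}\le e^{-P^2/(16b^2)}.$$
Different atoms are independent. So more than $P^2/32$ of them fail with probability at most
$$2^{P^2}e^{-n/(512b^2)}\le e^{-n/(1024b^2)}\le d_0^{-h-1}.$$
A union bound over the at most $d_0^h$ sets $I$ completes the proof. $\square$

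### B.2 From Damaged Means to Cost

Fix such vectors, and fix a tree with at most $K$ leaves. It uses fewer than $K$ axes. By Claim 6, any two means have $\ell_1$-distance at least $D=d\,bG/64$ on the unused axes.

Label each leaf by the mean that is nearest to the leaf's median on the unused axes. Every other mean is at distance at least $D/2$ from that median. The noise on the unused axes is centered and independent of the component and the leaf. By Jensen's inequality, the cost of the tree is at least $D/2$ times the probability that the label of a sample's leaf differs from its component.

Call a mean $k$ *damaged* if it is within distance $1$ of a cut on its path, or if its leaf is not labeled $k$. Let $\mathcal D$ be the set of damaged means.

By symmetry, a leaf that does not contain $\mu^{(k)}$ receives at most $1/2\le1-\eta$ of $\nu^{(k)}$. So if $k$ is damaged, every leaf labeled $k$ receives at most $1-\eta$ of $\nu^{(k)}$. A damaged mean that labels at most one leaf thus has at least an $\eta$ fraction of its samples mislabeled. Moreover, at least as many means label no leaf as label two or more, and all samples of the former are mislabeled. The mislabeling probability is therefore at least $\eta|\mathcal D|/(2K)$, and
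$$\mathrm{Price}(T,\nu)\ge\frac{\eta\,bG\,|\mathcal D|}{256\,K}.\tag{10}$$

### B.3 Counting Damaged Means

**Claim 7.** $|\mathcal D|\ge hn/(128b)$.

*Proof.* We explore part of the tree, starting at the root. At each explored node we keep a *box* $\prod_iJ_i$ of digit intervals and a set of *touched* lines in $\mathbb F_P^2$. Initially the box is full and no line is touched. We maintain the following invariant: a regular mean reaches the node if its digits are in the box and its atom is on no touched line.

Consider a cut at $\theta$ on a copy of main coordinate $i$, and let $a=\lfloor\theta/G\rfloor$. If $a\notin J_i$, the whole box goes to one child, which we follow. Otherwise the cut is *active*. We then follow both children, replacing $J_i$ by its parts below and above $a$. The omitted part of the box, where the $i$-th digit equals $a$, is the *slab* of the cut.

Consider next a cut at $\theta$ on an auxiliary axis of direction $\beta$. If $\theta\notin[0,mG)$, all regular means go to one child, which we follow. Otherwise $\theta\in[(m-1-j)G,(m-j)G)$ for some $j$, and we say that the cut *enters shell $j$*. We follow the left child. We touch the line $v=\beta$ and all lines in shells $0,\dots,j$ of direction $\beta$. Every regular mean that goes right has its atom on one of these $2^{j+1}$ lines, so the invariant is preserved.

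Let $j_\beta$ be the largest shell entered in direction $\beta$ on the current path. The number of touched lines is $\tau=\sum_\beta2^{j_\beta+1}$, summed over the directions used. We stop exploring at a node if it is a leaf, if $\tau>P/4$, if its box has volume less than $V_0=b^{-1/2}$, or if it has $h$ active cuts above it. Every explored box and slab constrains at most $h$ coordinates. Below, "good" refers to a set $I$ containing these coordinates.

*Case 1: We stop at a node with volume at least $V_0$ and $\tau>P/4$.* One cut increases $\tau$ by at most $2^m\le\sqrt P$, so $\tau\le P/2$. The shells $j_\beta$ together contain $\tau/2>P/8$ lines. Two distinct lines share at most one point, so each of these lines has at least $P/2$ atoms that lie on no other touched line. This gives more than $P^2/16$ distinct atoms, of which at least $P^2/32$ are good.

Take one of these good atoms, in shell $j_\beta$. Consider the first cut on the path that enters this shell, and let $\theta$ be its threshold. The atom is on no touched line before this cut. For one block $g$, the means of the atom have coordinate $\lfloor\theta\rfloor+1$ on the axis of the cut, apart from the two moved means. At least $V_0P^2/2-2\ge V_0P^2/4$ of them have digits in the box of the stopping node. They reach the cut and are damaged. Hence $|\mathcal D|\ge nV_0/128$, which suffices because $V_0\ge h/b$.

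*Case 2: We stop at a leaf with volume at least $V_0$ and $\tau\le P/4$.* At least $P^2/2$ atoms are good and on no touched line. So the leaf contains at least $nV_0/4$ means, and all but at most one of them are damaged. Again $|\mathcal D|\ge nV_0/128$.

*Case 3: Neither case occurs.* There are fewer than $2^h$ active cuts, and each slab has volume at most $1/b$. There are at most $2^h$ stopping nodes. The slabs and the boxes of the stopping nodes partition the digit space. So the stopping nodes with $h$ active cuts above them have total volume at least
$$1-2^h/b-2^hV_0\ge1/2.$$
It follows that the volumes of the boxes at the active cuts sum to at least $h/2$.

Take an active cut at $\theta$ whose box has volume $V$. We did not stop there, so $V\ge V_0$ and $\tau\le P/4$. Its slab has volume at least $V/b\ge b^{-2}$, and at least $P^2/2$ atoms are good and on no touched line. For one block $g$, the means with digits in the slab have coordinate $\lfloor\theta\rfloor+1$. Hence the cut damages at least $nV/(4b)$ means with digits in its slab. The slabs are disjoint, so $|\mathcal D|\ge hn/(8b)$. $\square$

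Combining Claim 7 with (10) and $nG\ge K/2$ gives $\mathrm{Price}(T,\nu)\ge2^{-16}\eta h$. $\blacksquare$
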